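\documentclass[twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite,enumerate}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand{\rr}{\mathbb R}
\newcommand{\cc}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\BB}{\mathbb B}
\newcommand{\CC}{\mathcal C}
\newcommand{\MM}{\mathcal M}
\newcommand{\PP}{\mathcal P}
\newcommand{\eqdef}{\triangleq}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\smallmat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{\LARGE\bf Anytime Model Predictive Control without an Initial Feasible Solution: Upper and Lower Bounds on the Work per Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

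\begin{document}
\maketitle

\begin{abstract}
This paper studies how much computation per sample is needed to satisfy hard constraints and converge when no feasible solution is available at the start. The plant is linear, stabilizable and free of disturbances, with $n$ states. The constraint set is convex, symmetric and accessed through Euclidean projections; its aspect ratio and the number of inputs are polynomial in $n$. We give an anytime Model Predictive Control (MPC) scheme that works on any fixed fraction $\gamma\in(0,1)$ of the maximal controlled invariant set. It uses $2^{O(n^{1/3}\log n)}\log(t+2)$ real arithmetic operations and projections at sample $t$, whatever the time scales of the plant. We prove that every controller with this guarantee needs $2^{\Omega(n^{1/4})}$ projections in the worst case. With a polynomial budget, the best guaranteed fraction is $n^{-1/2}$, up to a factor $O(\log^2 n)$. In contrast, deciding feasibility within a constant factor takes $2^{\Omega(n)}$ projections, even for plants on which the proposed scheme has polynomial cost.
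\end{abstract}

\section{Introduction}
The prediction horizon of a Model Predictive Control (MPC) law affects both the set of states it can handle and the work it must do between two samples. If the plant has slow modes, a large domain of attraction calls for a long horizon, and fast sampling leaves little time to solve the resulting problem.

A classical remedy is to give up optimality, since feasibility and a decrease condition suffice for convergence~\cite{SMR99}. Bemporad, Bernardini and Patrinos~\cite{BBP15} built an \emph{anytime} scheme on this principle. A convex feasibility problem secures convergence to a terminal set, and performance is improved with whatever processor time remains. Other schemes that tolerate early termination, or spread the iterations of a solver over several samples, are found in~\cite{ZRDMJ14,HSKB24,LNK20,DCN26}. Their guarantees rest on a feasible initial solution, a sufficiently accurate initial guess, or a computation rate chosen for the plant at hand.

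A second remedy moves the work off-line, by computing a large invariant set~\cite{GP12,LRJ20,ALOT21} or a suitable basis of trajectories~\cite{MD18}. The size of these objects again depends on the plant. Some related analysis problems are known to be hard: verifying controlled invariance of a polytope is coNP-complete~\cite{VH26}, and global stability of linear MPC is undecidable~\cite{Lof26}. Such results do not say how hard it is to \emph{choose} safe inputs, because a controller does not have to prove that it is safe.

Here we remove the initial feasible solution from the setting of~\cite{BBP15} and count all the work that involves the constraints or the initial state. We ask what budget per sample is needed to control \emph{every} linear plant of order $n$ on a given fraction of the largest possible domain. For symmetric convex constraints accessed through projections, with the number of inputs and the aspect ratio polynomial in $n$, the answers are as follows.
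\begin{enumerate}[(i)]
\item A subexponential budget, $2^{O(n^{1/3}\log n)}\log(t+2)$ at sample $t$, suffices for any fixed fraction below one. The dependence on $n$ is polynomial if the closed-loop time constants of the linear quadratic regulator (LQR) form a bounded number of clusters, however far apart.
\item A budget $2^{\Omega(n^{1/4})}$ is necessary for any fixed positive fraction. Polynomial budgets guarantee the fraction $n^{-1/2}$ and no more, up to logarithmic factors.
\item Certifying feasibility within a constant factor costs $2^{\Omega(n)}$. A controller that first establishes feasibility can therefore be exponentially slower than one that never does.
\end{enumerate}
We are not aware of an earlier subexponential bound valid for all plants, nor of an earlier lower bound of type (ii). The exponents $1/4$ and $1/3$ do not match, and the lower bounds count oracle calls. They do not cover polytopes given by a short list of inequalities.

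The scheme solves feasibility problems over geometrically growing horizons while the plant runs. Such schedules are standard for anytime algorithms~\cite{RZ91}. The difficulty specific to control is that the plant has already followed the old plan when the new one arrives. Our main tool is a way to switch between two plans at a cost that depends only on the number of modes whose time constants are comparable with the duration of the switch.

Section~\ref{sec:setup} formulates the problem and states the results. Section~\ref{sec:algo} constructs and analyzes the controller, and Section~\ref{sec:lower} proves the lower bounds.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\BB$ for its unit ball, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. A prime denotes transposition. Sequences are indexed by $\N=\{0,1,\ldots\}$. Causal convolution is denoted by $*$, and $a\cdot y$ is the pointwise product. A matrix sequence $G$ is identified with $G(z)=\sum_sG_sz^s$, and
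\begin{gather*}
\|G\|_1\eqdef\sum_s\|G_s\|,\qquad \|G\|_\infty\eqdef\sup_s\|G_s\|,\\
\MM(G)\eqdef\sum_s s\|G_s\|.
\end{gather*}
Since $\MM(G)=\|z\,dG/dz\|_1$, the product rule gives
\begin{multline}
\MM(F_1\cdots F_l)\\
\le\sum_{i=1}^l\|F_1\cdots F_{i-1}\|_1\,\MM(F_i)\,\|F_{i+1}\cdots F_l\|_1.
\label{eq:leibniz}
\end{multline}

\section{Anytime MPC from a Cold Start}
\label{sec:setup}
Consider the plant
\begin{equation}
x(t+1)=Ax(t)+Bu(t),\qquad x(0)=x_0,
\label{eq:plant}
\end{equation}
with $x\in\rr^n$, $u\in\rr^m$, $n,m\ge1$, and $(A,B)$ stabilizable. The pair $w\eqdef(x,u)$ must lie in a closed convex set $Z$ such that
\begin{equation}
\BB\subseteq Z\subseteq\rho\BB,\qquad -Z\subseteq\sigma Z.
\label{eq:Z}
\end{equation}
The aspect ratio $\rho\ge1$ is known. The number $\sigma\ge1$ measures asymmetry and equals one for symmetric constraints.

Let $\CC(Z)$ be the maximal controlled invariant set, that is, the set of all $x_0$ from which some trajectory satisfies $w(t)\in Z$ for all $t\in\N$. It contains the domain of every controller that respects the constraints.

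\begin{definition}
A controller has \emph{loss factor} $\alpha\ge1$ if, for every $x_0\in\CC(Z)$, it achieves $w(t)\in\alpha Z$ for all $t\in\N$ and $x(t)\to0$.
\end{definition}

By linearity, such a controller can be run on the state $\alpha x$ with its output divided by $\alpha$. It then satisfies the original constraints exactly and converges from every point of $\frac1\alpha\CC(Z)$. In this sense it covers the fraction $1/\alpha$ of the maximal domain.

An \emph{operation} is an arithmetic operation or comparison on real numbers, an evaluation of $\sqrt{\cdot}$, $\exp$ or $\log$, a memory access, or a Euclidean projection onto $Z$. The only data computed off-line are the LQR of~\eqref{eq:plant} with unit weights, in the coordinates of Section~\ref{sec:lqr}, and its closed-loop eigenvalues $\lambda_1,\ldots,\lambda_n$. They depend on neither $Z$ nor $x_0$. We put $\delta_i\eqdef1-|\lambda_i|$, order the eigenvalues so that $\delta_1\ge\cdots\ge\delta_n>0$, and call the numbers $1/\delta_i$ the \emph{time constants}.

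\begin{theorem}
\label{th:upper}
There is an absolute constant $c$ with the following property. Let $(A,B)$ be stabilizable and let $Z$ satisfy~\eqref{eq:Z}. Let $\varepsilon\in(0,1]$, let $k\ge1$ be an integer, and put $D\eqdef(n+m)\rho/\varepsilon$. Then Algorithm~\ref{al:main} performs at most
\[
D^{ck}\log(t+2)
\]
operations at each sample $t\in\N$, including $t=0$, and has loss factor
\begin{equation}
\alpha=1+\varepsilon+\frac{3\sigma\sqrt n}{k^{3/2}}.
\label{eq:loss}
\end{equation}
If the time constants are covered by fewer than $k/2$ intervals of the form $[s,Ds]$, the loss factor is $1+\varepsilon$. In both cases the controller coincides with the LQR for $t\ge D^c/\delta_n$.
\end{theorem}

The next theorem limits every controller, whether predictive or not. The controller may be randomized, may know $A$, $B$ and $x_0$ in advance, and may do unlimited arithmetic. Only its projections onto $Z$ are counted.

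\begin{theorem}
\label{th:lower}
Let $n,k\ge1$ be integers and let $1\le\alpha\le\sqrt n/(500k^2)$. There are a controllable plant with $m=n$, a state $x_0$, and a finite family of symmetric sets $Z$ satisfying~\eqref{eq:Z} with $\rho=n$, such that:
\begin{enumerate}[(i)]
\item for each $Z$ in the family, $x_0$ can be steered to the origin in finite time within $Z$;
\item for each controller that makes at most $2^k/\sqrt n$ projections before choosing $u(0)$, there is a $Z$ in the family for which the trajectory leaves $\alpha Z$ with probability at least $1/4$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:main}
Consider all stabilizable plants of order $n$ and all symmetric sets $Z$ satisfying~\eqref{eq:Z}, with $m,\rho\le n^a$ for a fixed $a\ge1$. Say that a controller has budget $Q$ if it performs at most $Q\log(t+2)$ operations at sample $t$.
\begin{enumerate}[(i)]
\item For each fixed $\alpha>1$, the least budget that guarantees loss factor $\alpha$ lies between $2^{\Omega(n^{1/4})}$ and $2^{O(n^{1/3}\log n)}$.
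\item Some polynomial budget guarantees loss factor $O(\sqrt n)$. Every polynomial budget incurs loss factor $\Omega(\sqrt n/\log^2n)$ in the worst case.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For the upper bounds, apply Theorem~\ref{th:upper} with a fixed $\varepsilon$ and with $k=\Theta(n^{1/3})$ or $k=1$. For the lower bounds, apply Theorem~\ref{th:lower} with $k=\lfloor(\sqrt n/(500\alpha))^{1/2}\rfloor$ or $k=\lceil\log_2(Q\sqrt n)\rceil$.
\end{IEEEproof}

Algorithm~\ref{al:main} starts without knowing whether $x_0\in\CC(Z)$. This is unavoidable at its budget.

\begin{proposition}
\label{pr:decide}
Let $n$ be even, let $\alpha\ge1$, and assume $k\eqdef\lfloor n/(402\alpha^2)\rfloor\ge1$. There are a controllable plant with $m=n$, whose time constants are all equal, and a state $x_0$ with the following property. Any procedure that distinguishes $x_0\in\CC(Z)$ from $x_0\notin\alpha\CC(Z)$ with probability at least $2/3$, for all symmetric $Z$ satisfying~\eqref{eq:Z} with $\rho=n$, needs at least $2^k/(3\sqrt n)$ projections.
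\end{proposition}

On this plant, Theorem~\ref{th:upper} with $k=3$ gives loss factor $1+\varepsilon$ at a budget polynomial in $n$ and $1/\varepsilon$.

\section{Growing-Horizon Feasibility Algorithm}
\label{sec:algo}
Throughout this section $x_0\in\CC(Z)$, and
\[
\eta\eqdef\varepsilon/8,\quad V\eqdef(2n+1)\rho,\quad h\eqdef\lceil4\cdot10^5D^8\rceil.
\]

\subsection{LQR coordinates}
\label{sec:lqr}
As is customary~\cite{RKR98}, we parametrize the input by its deviation from the LQR law. Let $P\succeq I$ be the stabilizing Riccati solution for the stage cost $|w|^2$, let $K$ be the corresponding gain, and put
\[
\xi\eqdef P^{1/2}x,\qquad v\eqdef(I+B'PB)^{1/2}(u-Kx).
\]
The Riccati equation is equivalent to the identity
\[
|\xi(t+1)|^2+|w(t)|^2=|\xi(t)|^2+|v(t)|^2.
\]
Hence the plant reads
\begin{equation}
\begin{bmatrix}\xi(t+1)\\w(t)\end{bmatrix}
=\begin{bmatrix}A_0&B_0\\C_0&D_0\end{bmatrix}
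\begin{bmatrix}\xi(t)\\v(t)\end{bmatrix},
\label{eq:iso}
\end{equation}
where the matrix has orthonormal columns and $A_0$ has eigenvalues $\lambda_i$. The trajectories from $x_0$ are the sequences
\begin{equation}
w=f+\Theta*v,\qquad f(t)\eqdef C_0A_0^t\xi(0),
\label{eq:param}
\end{equation}
where $\Theta(z)\eqdef D_0+zC_0(I-zA_0)^{-1}B_0$.

Append $n$ columns to the matrix in~\eqref{eq:iso} to obtain an orthogonal matrix $\smallmat{A_0&\tilde B\\C_0&\tilde D}$. Its transfer function $\tilde\Theta$ is square, and $\Theta$ consists of the first $m$ columns of $\tilde\Theta$.

We use the Blaschke--Potapov factorization~\cite{Pot60} in the following form. If a transfer function is realized by a unitary matrix whose state block has eigenvalues $\lambda_1,\ldots,\lambda_n$ in the open unit disc, listed in any order, then it equals $\Theta_1\cdots\Theta_nU$, where $U$ is a constant unitary matrix,
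\begin{equation}
\begin{aligned}
\Theta_i(z)&=I-\pi_i+b_i(z)\pi_i,\\
b_i(z)&=-\bar\lambda_i+\frac{(1-|\lambda_i|^2)z}{1-\lambda_iz},
\end{aligned}
\label{eq:factor}
\end{equation}
and each $\pi_i$ is a complex orthogonal projection of rank one. Applying this to $\tilde\Theta$ gives $\Theta=\Theta_1\cdots\Theta_nE$ for a constant matrix $E$ with $\|E\|=1$.

The next bound is a form of the peak-gain inequality of Boyd and Doyle~\cite{BD87}.

\begin{lemma}
\label{le:peak}
If $G$ is $\Theta$, $\tilde\Theta$, or a product of consecutive factors $\Theta_i$, then $\|G\|_1\le2n+1$.
\end{lemma}
\begin{IEEEproof}
Each $\Theta_i$ has a unitary realization with one state, and a cascade of unitary realizations is unitary. In all cases, therefore, $G$ has a realization $\smallmat{A_1&B_1\\C_1&D_1}$ of norm at most one with at most $n$ states. Iterating $A_1^*A_1+C_1^*C_1\preceq I$ and $A_1A_1^*+B_1B_1^*\preceq I$ and taking traces gives
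\[
\sum_l\|C_1A_1^l\|_F^2\le n,\qquad\sum_l\|A_1^lB_1\|_F^2\le n.
\]
Write $C_1A_1^sB_1$ as $(C_1A_1^l)(A_1^lB_1)$ for $s=2l$ and as $(C_1A_1^{l+1})(A_1^lB_1)$ for $s=2l+1$. By the Cauchy--Schwarz inequality, the even and the odd terms each contribute at most $n$. Finally $\|D_1\|\le1$.
\end{IEEEproof}

From~\eqref{eq:factor}, \eqref{eq:leibniz} and $2n+1\le3n$ we obtain
\begin{equation}
\MM(\Theta_i)\le2/\delta_i,\qquad \MM(\Theta)\le\MM(\tilde\Theta)\le18n^3/\delta_n.
\label{eq:moment}
\end{equation}

\begin{lemma}
\label{le:bounded}
Every trajectory that stays in $Z$ satisfies $|v(t)|\le V$ for all $t$. Moreover,
\[
|f(t)|\le(2n+1)V,\qquad t|f(t)|\le18n^3V/\delta_n.
\]
\end{lemma}
\begin{IEEEproof}
Multiplying~\eqref{eq:iso} by the transposed matrix gives
\begin{align*}
\xi(t)&=A_0'\xi(t+1)+C_0'w(t),\\
v(t)&=B_0'\xi(t+1)+D_0'w(t).
\end{align*}
Since $\xi$ is bounded and $A_0^s\to0$, it follows that $\xi(t)=\sum_s(A_0')^sC_0'w(t+s)$ and $v(t)=\sum_s\Theta_s'w(t+s)$. Lemma~\ref{le:peak} gives $|v(t)|\le V$.

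Take such a trajectory from $x_0$. The vectors
\[
y_l\eqdef\tilde B'(A_0')^l\xi(0)=\sum_s\tilde\Theta_{l+s+1}'w(s)
\]
also have norm at most $V$. From $A_0A_0'+\tilde B\tilde B'=I$ we get $\xi(0)=\sum_lA_0^l\tilde By_l$, so that $f(t)=\sum_l\tilde\Theta_{t+l+1}y_l$. Now apply Lemma~\ref{le:peak} and~\eqref{eq:moment}.
\end{IEEEproof}

\subsection{Computing a plan}
\begin{definition}
A \emph{plan of horizon $H$} is a sequence $v$ such that $|v(t)|\le V$ for all $t$, $v(t)=0$ for $t\ge H$, and $(f+\Theta*v)(t)\in Z+\eta\BB$ for $t<H$.
\end{definition}

Every plan starts from $x_0$ at time zero. It has no terminal constraint, and it need not have any admissible continuation. By Lemma~\ref{le:bounded}, plans exist for every horizon. To find one in time nearly linear in $H$, we combine the squared-violation penalty of~\cite{BBP15} with the exponential potential used for packing problems~\cite{PST95}.

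\begin{lemma}
\label{le:plan}
A plan of horizon $H\ge2$ can be computed in $D^{O(1)}H\log H$ operations.
\end{lemma}
\begin{IEEEproof}
Let $\beta\eqdef4\eta^{-2}\log H$ and minimize the convex function
\[
\Psi(v)\eqdef\frac1\beta\log\sum_{t<H}\exp\Big(\frac\beta2\dist^2\big((f+\Theta*v)(t),Z\big)\Big)
\]
subject to $|v(t)|\le V$ for $t<H$. By Lemma~\ref{le:bounded}, the minimum is $\beta^{-1}\log H=\eta^2/4$. Any point with $\Psi(v)\le\eta^2/2$, extended by zero, is a plan.

Let $W\eqdef2(2n+1)V$. On the domain of the problem, $|w(t)|\le W$, and two trajectories differ by at most $W$ at each time. Along a segment in the domain, parametrized by $[0,1]$, the derivative of each term $\frac12\dist^2$ is therefore bounded by $W^2$ and has Lipschitz constant $W^2$. Hence the derivative of $\Psi$ along the segment has Lipschitz constant $\Gamma\eqdef W^2+\beta W^4$.

Under this curvature bound, the Frank--Wolfe method with step sizes $2/(i+2)$ has error at most $2\Gamma/(i+2)$ after $i\ge1$ iterations~\cite[Theorem~1]{Jag13}. Thus $\lceil8\Gamma/\eta^2\rceil=D^{O(1)}\log H$ iterations suffice. An iteration consists of a forward simulation, $H$ projections onto $Z$, a backward simulation of the adjoint system, and the minimization of a linear function over $H$ separate balls. It takes $O((n+m)^2H)$ operations.
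\end{IEEEproof}

\subsection{Switching between plans}
Suppose that the difference between two plans is faded out by a ramp. Modes much faster than the ramp follow it closely, and modes much slower have hardly been excited. Only modes on the time scale of the ramp cause a large error, so we cancel them with a filter.

For $j\in\N$, define
\[
\tau_j\eqdef h^{2j},\quad L_j\eqdef h^{2j+1},\quad
\PP_j\eqdef\{i:\tau_j\le1/\delta_i<\tau_{j+1}\}.
\]
We call $[\tau_j,\tau_{j+1})$ the $j$th \emph{window}. The numbers $\nu_j\eqdef|\PP_j|$ sum to $n$. The ramp
\[
a_j(t)\eqdef\min\{1,\max\{0,2-t/L_j\}\}
\]
equals one before window $j$ and zero after it. The filter is
\begin{equation}
\kappa_j\eqdef\prod_{i\in\PP_j}g_i,\qquad
g_i(z)\eqdef\frac{1-(\lambda_iz)^{\tau_j}}{1-r_j(\lambda_iz)^{\tau_j}},
\label{eq:notch}
\end{equation}
where $r_j\eqdef\nu_j/(\nu_j+1)$. Thus $\kappa_j=1$ if $\nu_j=0$. Its coefficients are real, because conjugate eigenvalues belong to the same window.

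The proof of the next lemma adapts the dilated Blaschke product estimate used by Nikolski~\cite{Nik06} for Sch\"affer's bound on the norm of an inverse matrix~\cite{Sch70}.

\begin{lemma}
\label{le:notch}
The product of the $g_i$ over any subset of $\PP_j$ has the form $1+\sum_{l\ge1}c_lz^{l\tau_j}$, with $\sum_{l\ge1}|c_l|\le\frac43\sqrt{\nu_j}$.
\end{lemma}
\begin{IEEEproof}
Drop the index $j$ and assume $\nu\ge1$. As a function of $y=z^\tau$, the product is analytic for $|y|<1/r$. The identity
\[
r|1-\zeta|^2-|1-r\zeta|^2=(1-r)(r|\zeta|^2-1),
\]
applied to $\zeta=\lambda_i^\tau y$, shows that $|g_i|\le r^{-1/2}$ on the circle $|y|=r^{-1/2}$. Parseval's identity on this circle gives
\[
1+\sum_{l\ge1}|c_l|^2r^{-l}\le r^{-\nu}\le\mathrm e.
\]
Since $\sum_{l\ge1}r^l=\nu$, the Cauchy--Schwarz inequality yields $\sum_{l\ge1}|c_l|\le\sqrt{(\mathrm e-1)\nu}\le\frac43\sqrt\nu$.
\end{IEEEproof}

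After filtering, fading the input has almost the same effect as fading the trajectory. The errors remain small even when summed over all windows.

\begin{lemma}
\label{le:fade}
Let $\Delta_j$, $j\in\N$, be sequences with $|\Delta_j(t)|\le2V$ for all $t$, and put
\[
e_j\eqdef\kappa_j*\Theta*(a_j\cdot\Delta_j)-a_j\cdot(\kappa_j*\Theta*\Delta_j).
\]
Then $e_j(t)=0$ for $t<\tau_j$, and $\sum_j|e_j(t)|\le\eta$ for all $t$.
\end{lemma}
\begin{IEEEproof}
The first claim holds because $a_j=1$ on $[0,\tau_j)$. For the second, fix $j$ and write $\tau,L,\nu,r,a$ without the index. Call $i$ \emph{fast} if $1/\delta_i<\tau_j$ and \emph{slow} if $1/\delta_i\ge\tau_{j+1}$. By the ordering of the eigenvalues,
\[
\kappa_j\Theta=FSE.
\]
Here $S$ is the product of the slow factors $\Theta_i$, and $F$ is the product of the fast factors $\Theta_i$ followed by the factors $g_i\Theta_i$, $i\in\PP_j$.

\emph{The factor $F$.} By Lemmas~\ref{le:peak} and~\ref{le:notch}, any product of consecutive factors of $F$ has norm $\|\cdot\|_1$ at most $9n^2$. A fast factor has $\MM(\Theta_i)\le2\tau$. For $i\in\PP_j$, the pole of $b_i$ cancels:
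\[
g_ib_i=-\bar\lambda_ig_i+(1-|\lambda_i|^2)\frac{z\sum_{s<\tau}(\lambda_iz)^s}{1-r(\lambda_iz)^\tau}.
\]
The coefficient of $z^{l\tau}$ in $g_i$ has modulus at most $(1-r)r^{l-1}$ for $l\ge1$, so $\MM(g_i)\le(\nu+1)\tau$. In the last term, the coefficients with index in $(l\tau,(l+1)\tau]$ have modulus at most $2\delta_ir^l$. Since $\delta_i\tau\le1$,
\[
\MM(g_i\Theta_i)\le(\nu+1)\tau+2\delta_i\tau^2(\nu+1)^2\le10n^2\tau.
\]
Inequality~\eqref{eq:leibniz} now gives $\MM(F)\le810n^7\tau$.

\emph{The factor $S$.} We have $\|\Theta_i-\Theta_i(0)\|_\infty\le2\delta_i$ and $\|\Theta_i(0)\|\le1$. Replacing the factors of $S$ one at a time by their values at $z=0$, and using Lemma~\ref{le:peak}, gives
\[
\|S-S(0)\|_\infty\le6n\sum_{i\ \rm slow}\delta_i.
\]
Consequently $\kappa_j\Theta=G^1+G^2$, where $G^1\eqdef FS(0)E$ and $G^2\eqdef F(S-S(0))E$ satisfy
\[
\MM(G^1)\le810n^7\tau,\qquad\|G^2\|_\infty\le54n^3\sum_{i\ \rm slow}\delta_i.
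\]

\emph{The error.} By definition,
\[
e_j(t)=\sum_{s\le t}(G^1_s+G^2_s)\big(a(t-s)-a(t)\big)\Delta_j(t-s).
\]
The factor $a(t-s)-a(t)$ vanishes unless $t-s<2L$, so it is nonzero for at most $2L$ values of $s$. Its modulus is at most one. It is also at most $4s/\max\{L,t\}$: for $t\le4L$ because $a$ has Lipschitz constant $1/L$, and for $t>4L$ because $t-s<2L$ implies $s>t/2$. Therefore
\begin{equation}
\frac{|e_j(t)|}{2V}\le\frac{3240n^7\tau_j}{\max\{L_j,t\}}
+\frac{108n^3}{h}\sum_{i:\,\delta_i\tau_{j+1}\le1}\delta_i\tau_{j+1}.
\label{eq:err}
\end{equation}
Both terms are geometric in $j$. Indeed,
\[
\sum_{j:\,\tau_j\le t}\frac{\tau_j}{\max\{L_j,t\}}\le\frac1h+\frac1{h^2-1}\le\frac2h,
\]
and for each $i$ the numbers $\delta_i\tau_{j+1}$ that do not exceed one sum to at most two. Summing~\eqref{eq:err} gives
\[
\sum_j|e_j(t)|\le13400n^7V/h\le\eta,
\]
by the choice of $h$.
\end{IEEEproof}

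\subsection{The controller}
Group the windows into \emph{epochs} of $k$ windows each. Epoch $p\in\N$ has the index set $J_p\eqdef\{pk,\ldots,pk+k-1\}$ and occupies $[T_p,T_{p+1})$, where $T_p\eqdef\tau_{pk}$.

Let $v^p$ be a plan of horizon $T_{p+1}$. During epoch $p$ the controller moves from $v^p$ to $v^{p+1}$, carrying out a fraction $\omega_j$ of the move in window $j$. If some $j\in J_p$ has $\nu_j=0$, one such window receives weight one and the others weight zero. Otherwise
\[
\omega_j\eqdef\nu_j^{-1/2}\Big/\sum_{l\in J_p}\nu_l^{-1/2}.
\]
In the latter case, convexity and $\sum_l\nu_l\le n$ show that the denominator is at least $k\sqrt{k/n}$. In both cases, therefore,
\begin{equation}
\sum_{j\in J_p}\omega_j=1,\qquad\omega_j\sqrt{\nu_j}\le\sqrt n/k^{3/2}.
\label{eq:weights}
\end{equation}
With $\Delta_j\eqdef v^{p+1}-v^p$ for $j\in J_p$, define
\begin{equation}
\hat v\eqdef v^0+\sum_{j\ge0}\omega_j\big(\Delta_j-\kappa_j*(a_j\cdot\Delta_j)\big).
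\label{eq:input}
\end{equation}
By Lemma~\ref{le:notch}, the $j$th term vanishes for $t<\tau_j$. The sum is thus finite at each time, and $v^{p+1}$ is not needed before time $T_p$. Convergence is obtained from a last ramp,
\[
\bar a(t)\eqdef\max\{0,1-t/\bar T\},\qquad\bar T\eqdef252n^5V/(\eta\delta_n).
\]

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Anytime MPC from a cold start}
\label{al:main}
\KwIn{$x_0$, accuracy $\varepsilon$, integer $k$}
Within sample $t=0$, compute the plans $v^0$ and $v^1$\;
\For{$t=0,1,2,\ldots$}{
\If{$T_{p-1}\le t<T_p$ for some $p\ge1$}{
perform the next $2/T_p$ fraction of the operations that Lemma~\ref{le:plan} allots to $v^{p+1}$\;}
evaluate $\hat v(t)$ from~\eqref{eq:input}\;
$u(t)\gets Kx(t)+(I+B'PB)^{-1/2}\,\bar a(t)\hat v(t)$\;}
\end{algorithm}

\begin{IEEEproof}[Proof of Theorem~\ref{th:upper}]
\emph{Work.} The plans $v^0,v^1$ have horizon at most $h^{4k}$. For $p\ge1$, the interval $[T_{p-1},T_p)$ contains at least $T_p/2$ samples, so $v^{p+1}$ is ready at time $T_p$. Its horizon is $h^{4k}T_p$, which is at most $h^{6k}t$ on that interval. By Lemma~\ref{le:plan}, planning takes $D^{O(k)}\log(t+2)$ operations per sample.

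At time $t$, the sum~\eqref{eq:input} has $O(\log(t+2))$ nonzero terms. Each filter $\kappa_j$ is a cascade of $\nu_j$ first-order recursions with delay $\tau_j$, and is updated in $O(nm)$ operations. No initialization is needed, because every section of the cascade reproduces its input before time $\tau_j$.

\emph{Constraints.} Let $w^p\eqdef f+\Theta*v^p$ and $\hat w\eqdef f+\Theta*\hat v$. At $t=0$ we have $\hat w(0)=w^0(0)\in(1+\eta)Z$. Let $t$ lie in window $j\in J_p$, and put $d\eqdef w^{p+1}-w^p$.

Convolve~\eqref{eq:input} with $\Theta$. The terms with index $l>j$ vanish at $t$, and $a_l(t)=0$ for $l<j$. The completed epochs telescope, so
\begin{align*}
\hat w(t)={}&w^p(t)+\Big(\sum_{l\in J_p,\,l<j}\omega_l+\omega_j(1-a_j(t))\Big)d(t)\\
&-\omega_ja_j(t)\big((\kappa_j-1)*d\big)(t)-\sum_l\omega_le_l(t).
\end{align*}
Both $w^p$ and $w^{p+1}$ lie in $(1+\eta)Z$ on $[0,t]$. The first line is a convex combination of $w^p(t)$ and $w^{p+1}(t)$, so it lies in $(1+\eta)Z$.

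On $[0,t]$ we also have $\pm d\in2\sigma(1+\eta)Z$. By Lemma~\ref{le:notch} and $\eta\le1/8$, the term containing $\kappa_j-1$ lies in $3\sigma\omega_j\sqrt{\nu_j}\,Z$. The last sum lies in $\eta Z$ by Lemma~\ref{le:fade}. Hence
\begin{equation}
\hat w(t)\in\big(1+2\eta+3\sigma\omega_j\sqrt{\nu_j}\big)Z.
\label{eq:what}
\end{equation}

Next we bound $\hat v$. The sum $v^0(t)+\sum_{l\le j}\omega_l\Delta_l(t)$ is a convex combination of $v^p(t)$ and $v^{p+1}(t)$. A term $\kappa_l*(a_l\cdot\Delta_l)$ with $l<j$ vanishes at $t$ if $\nu_l=0$. At most $n+1$ such terms with $l\le j$ remain, each of norm at most $6nV$. Thus $|\hat v(t)|\le13n^2V$.

The closed-loop trajectory is $w=f+\Theta*(\bar a\cdot\hat v)$. By Lemma~\ref{le:bounded} and~\eqref{eq:moment},
\[
|w(t)-\bar a(t)\hat w(t)|\le\frac{t|f(t)|+13n^2V\MM(\Theta)}{\bar T}\le\eta.
\]
Together with~\eqref{eq:what} and~\eqref{eq:weights}, this gives $w(t)\in\alpha Z$ with $\alpha$ as in~\eqref{eq:loss}.

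An interval $[s,Ds]$ meets at most two windows. If fewer than $k/2$ such intervals cover the time constants, each epoch has a window with $\nu_j=0$. Then $\omega_j\sqrt{\nu_j}=0$ for all $j$, and $w(t)\in(1+\varepsilon)Z$.

\emph{Convergence.} For $t\ge\bar T$ the input is $u=Kx$, so $x(t)\to0$. Finally, $\bar T\le D^{O(1)}/\delta_n$.
\end{IEEEproof}

The proof of constraint satisfaction and convergence applies to \emph{any} plans $v^p$ delivered on time. The separation between feasibility and performance proposed in~\cite{BBP15} is therefore retained: spare time can be used to optimize a cost over the convex set of plans. After the first sample, the processor may also be unavailable at arbitrary instants, provided each plan meets its deadline.

\section{Lower Bounds}
\label{sec:lower}
For a time-invariant plant, any input available at time zero is available later, which usually allows an early mistake to be undone. We prevent this by placing the signals on a rotating carrier whose values at different times are almost orthogonal. A fixed convex set then acts like a time-varying constraint. We use it to pass the first input through a chain of progressively slower integrators. At the end of the chain, that input is checked by a cut that the controller cannot find, as in classical oracle lower bounds~\cite{NY83}.

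\subsection{The carrier}
Identify $\cc^N$ with $\rr^{2N}$ and let $\langle\cdot,\cdot\rangle$ be the real inner product. For angles $\theta_1,\ldots,\theta_N$, put
\[
\Omega\eqdef\operatorname{diag}(\mathrm e^{\mathrm i\theta_1},\ldots,\mathrm e^{\mathrm i\theta_N}),\qquad
\phi(t)\eqdef\Omega^t\mathbf 1/\sqrt N.
\]
Let $\mu\eqdef\sqrt{8k/N}$. The angles can be chosen so that
\begin{equation}
|\langle\phi(t),\phi(t')\rangle|\le\mu\quad\text{if }1\le|t-t'|\le5\cdot2^k.
\label{eq:corr}
\end{equation}
Indeed, the inner product is $\frac1N\sum_l\cos(\theta_l(t-t'))$. For independent uniform angles, Hoeffding's inequality bounds the probability that~\eqref{eq:corr} fails by $10\cdot2^k\mathrm e^{-4k}<1$.

A \emph{cell} with gain $\gamma>0$ is the controllable system
\[
X(t+1)=\Omega\big(X(t)+\gamma U(t)\big),\qquad X,U\in\cc^N.
\]
Along any trajectory, the \emph{value} $y(t)\eqdef\langle\phi(t),X(t)\rangle$ of the cell satisfies
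\begin{equation}
y(t+1)=y(t)+\gamma\langle\phi(t),U(t)\rangle.
\label{eq:value}
\end{equation}

\subsection{The cost of the first move}
\begin{IEEEproof}[Proof of Theorem~\ref{th:lower}]
The hypothesis implies $n\ge2k+4$, so $N\eqdef\lfloor n/(2k+4)\rfloor\ge n/(12k)$. It follows that
\begin{equation}
41k\alpha\mu\le41\sqrt{96}\,k^2\alpha/\sqrt n<1.
\label{eq:small}
\end{equation}

\emph{The plant.} Take cells $(X_i,U_i)$ with gains $2^{-i}$, $i=0,\ldots,k$, and a reference cell $(X_*,U_*)$ with gain $2^{-k}$. Each remaining state gets its own input and the dynamics $x^+=u$. The initial state has $X_*=\phi(0)$, and all its other components are zero.

Put $t_i\eqdef2^i-1$ and $I_i\eqdef\{t_i,\ldots,t_{i+1}-1\}$, so that $|I_i|=2^i$. For $b\in\{-1,1\}$, let $w_b$ be the trajectory generated by the following inputs, all others being zero:
\begin{itemize}
\item $U_i(t)=b\phi(t)$ for $t\in I_i$;
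\item $U_i(t)=-b2^{i-k}\phi(t)$ and $U_*(t)=-\phi(t)$ for $t_{k+2}\le t<t_{k+2}+2^k$.
\end{itemize}
Thus $X_i(t)=b\phi(t)$ for $t_{i+1}\le t\le t_{k+2}$, and $w_b(t)=0$ for $t\ge5\cdot2^k$. The state and input of each cell at time $t$ are real multiples of $\phi(t)$, with coefficients in $[-1,1]$.

\emph{The constraints.} Define
\[
Z_0\eqdef\conv\{\pm w_b(t):b=\pm1,\ t<5\cdot2^k\}+\mu\BB.
\]
For $b=\pm1$ and $s\in I_{k+1}$, let
\begin{align*}
\psi_{b,s}(w)&\eqdef\langle\phi(s),X_k-bX_*\rangle,\\
Z_{b,s}&\eqdef\{w\in Z_0:|\psi_{b,s}(w)|\le5\mu\}.
\end{align*}
These $2^{k+2}$ sets are symmetric and convex. They contain $\mu\BB$ and lie in $(\sqrt{2k+4}+\mu)\BB\subseteq n\mu\BB$. Dividing the sets and $x_0$ by $\mu$ gives the normalization~\eqref{eq:Z}; we continue with the unscaled data.

We have $\psi_{b,s}(w_b(s))=0$, while~\eqref{eq:corr} gives $|\psi_{b,s}(w_{\pm1}(t))|\le2\mu$ for $t\ne s$. Hence $w_b$ stays in $Z_{b,s}$, which proves (i).

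\emph{The first move must have the sign of $b$.} Consider the linear functionals
\begin{align*}
&\langle\phi(t),U_i\rangle,&&t\in I_{i+1},\quad0\le i\le k,\\
&\langle\phi(t),X_i-X_{i-1}\rangle,&&t=t_{i+1},\quad1\le i\le k,\\
&\langle\phi(t),U_*\rangle,&&t<t_{k+2}.
\end{align*}
Each vanishes at $w_{\pm1}(t)$ for its own time $t$. It has modulus at most $2\mu$ at the other generators of $Z_0$, and at most $\sqrt2\mu$ on $\mu\BB$. Its modulus on $Z_0$ is therefore at most $4\mu$.

Let a trajectory from $x_0$ stay in $\alpha Z_{b,s}$, and let $y_i,y_*$ be the values of its cells. By~\eqref{eq:value}, $y_i$ changes by at most $8\alpha\mu$ between $t_{i+1}$ and any time up to $t_{i+2}$. Also $|y_i(t_{i+1})-y_{i-1}(t_{i+1})|\le4\alpha\mu$. Chaining these estimates from $t_1=1$ gives
\[
|y_k(s)-y_0(1)|\le(12k+8)\alpha\mu.
\]
Similarly $|y_*(s)-1|\le16\alpha\mu$, and the cut gives $|y_k(s)-by_*(s)|\le5\alpha\mu$. By~\eqref{eq:small},
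\[
|y_0(1)-b|\le(12k+29)\alpha\mu<1.
\]
Thus $y_0(1)=\langle\phi(0),U_0(0)\rangle$ has the sign of $b$.

\emph{The cut is hard to find.} Write a point of $Z_0$ as
\[
w=\sum_{b',t}c_{b',t}w_{b'}(t)+w',\quad\sum_{b',t}|c_{b',t}|\le1,\quad|w'|\le\mu.
\]
Then $|\psi_{b,s}(w)|\le2|c_{-b,s}|+4\mu$. Consequently $w\notin Z_{b,s}$ requires $|c_{-b,s}|>\mu/2$, which holds for fewer than $2/\mu\le\sqrt n$ pairs $(b,s)$.

Fix the random choices of the controller, and answer its first $\lfloor2^k/\sqrt n\rfloor$ queries by projecting onto $Z_0$. An answer that lies in $Z_{b,s}$ is also the projection onto $Z_{b,s}$. The answers are therefore correct for all but at most $2^k$ pairs $(b,s)$, and the controller makes the same first move for all the remaining pairs.

That move fails for at least one value of $b$, hence for at least $2^{k+1}-2^k$ of the $2^{k+2}$ pairs. Averaging over the random choices yields a pair with failure probability at least $1/4$.
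\end{IEEEproof}

The proof applies without change to oracles that test membership in $Z$ or return a separating hyperplane derived from the projection.

\subsection{The cost of deciding feasibility}
\begin{IEEEproof}[Proof of Proposition~\ref{pr:decide}]
Take a single cell with $N=n/2$ and gain $2^{-k}$, and let $x_0=\phi(0)$. Then $\mu^2=16k/n$, so $5\alpha\mu<1$. Since $\Omega$ is orthogonal, the Riccati solution is a multiple of the identity and the LQR closed-loop matrix is a multiple of $\Omega$. All time constants are therefore equal.

Let $\bar w$ be the trajectory with $U(t)=-\phi(t)$ for $2^k\le t<2^{k+1}$ and $U(t)=0$ otherwise. It reaches the origin at time $2^{k+1}$. Define
\begin{align*}
\bar Z&\eqdef\conv\{\pm\bar w(t):t<2^{k+1}\}+\mu\BB,\\
\bar Z_s&\eqdef\{w\in\bar Z:|\langle\phi(s),X\rangle|\le3\mu\},\quad0\le s<2^k.
\end{align*}
After division by $\mu$, these sets satisfy~\eqref{eq:Z} with $\rho=n$. Clearly $x_0\in\CC(\bar Z)$.

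For $t<2^k$ we have $|\langle\phi(t),U\rangle|\le2\mu$ on $\bar Z$. A trajectory from $x_0$ in $\alpha\bar Z_s$ would thus satisfy $1-2\alpha\mu\le y(s)\le3\alpha\mu$, which is impossible. Hence $x_0\notin\alpha\CC(\bar Z_s)$.

A point of $\bar Z$ lies outside $\bar Z_s$ only if its coefficient of $\bar w(s)$ exceeds $\mu$ in modulus. This happens for fewer than $1/\mu\le\sqrt n$ values of $s$. For a uniformly random $s$, a procedure with $Q$ projections therefore behaves differently on $\bar Z$ and $\bar Z_s$ with probability at most $Q\sqrt n/2^k$. That probability must be at least $1/3$.
\end{IEEEproof}

\section{Conclusions}
Anytime control of a disturbance-free constrained linear plant does not require an initial feasible solution. Plans of growing horizon, joined by filtered ramps, cover any fixed fraction below one of the maximal controlled invariant set. Under the assumptions of Corollary~\ref{cor:main}, the work per sample is subexponential in the state dimension and logarithmic in the elapsed time. This is less than the cost of deciding feasibility, but it cannot be made polynomial for all plants when the constraints are accessed through projections.

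These are worst-case complexity results in exact arithmetic. The constants have not been optimized, the stored plans grow linearly with time until the LQR takes over, and no numerical performance is claimed. Three questions remain open: the true exponent between $1/4$ and $1/3$, the corresponding cost for explicitly listed polyhedral constraints, and the effect of persistent disturbances.

\end{document}
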